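# Equilength Splits for Multi-step Fuzzy Inference in Gödel Logic: Undecidable Existence and Computable Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply hyperresolution to multi-step Mamdani–Assilian inference, Guller replaces an interval universum with the points of a split into $N$ subintervals of equal length, and leaves a bound on that length open. We call a split *faithful* if inference on its points yields the same equalities among original and derived fuzzy sets as inference on the interval. We prove that it is undecidable whether a system has a faithful split. This holds already for a bounded number of one-antecedent rules whose fuzzy sets are normal, convex, and given by rational polynomials of bounded degree. Hence the least faithful $N$ has no computable bound. In contrast, for continuous piecewise polynomial fuzzy sets with rational data, the faithful $N$ always have a natural density, which is an algebraic number computable from the system. The undecidability rests on a form of Hilbert's tenth problem in one integer unknown.

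## I. Introduction

Fuzzy rules of the Mamdani–Assilian type [7] are usually stated over a continuum and evaluated at equally spaced points. When conclusions are fed back as premises, exact questions arise: whether a given fuzzy set is reached, whether the inference becomes stable, and whether it enters a $k$-cycle. Guller expressed these problems in Gödel logic with truth constants [3] and proposed a hyperresolution calculus for them [4].

The completeness theorem of [4] needs finitely many truth constants. For this reason, [4, Section V] replaces the interval universum with an equilength split containing a witness point for any two different fuzzy sets, original or derived. It is stated there that such a split suffices for the three problems. A lower bound on the length of the subintervals is left for further research.

Every sufficiently fine split contains witness points. However, inference on a split also computes its heights on the split, so it need not derive the restrictions of the fuzzy sets derived on the interval. Section VI gives a one-rule system for which every split answers a reachability problem wrongly. We therefore ask: *for which $N$ does the split into $N$ equal parts reproduce all equalities and inequalities between original and derived fuzzy sets?* We call these splits faithful.

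We work with continuous piecewise polynomial fuzzy sets with rational data, which satisfy the regularity assumptions of [4]. Our first result is that the existence of a faithful split is undecidable, even for normal convex polynomial fuzzy sets (Corollary 7). Thus no computable lower bound on the subinterval length exists for faithful splits. On the unit square, it is already undecidable whether some grid answers one reachability problem correctly (Theorem 8). Our second result is that, on the interval, the faithful $N$ have a computable algebraic density (Theorem 10). So one can decide whether almost all splits are faithful, or whether a positive proportion are, but not whether at least one is.

The closest earlier results known to us concern generalised polynomials. Adamczewski and Konieczny [1, Theorem B] proved that equality of finitely valued generalised polynomial sequences with algebraic coefficients is undecidable. Equality outside a set of density zero is decidable by Leibman's canonical form [6], as explained in [1]. Generalised polynomials may multiply and nest integer parts, whereas max–min inference can only compare truth values. We therefore need a different statement, Theorem 4, which uses fractional exponents but neither products nor nestings of integer parts. It exploits the classical fact that powers of a Pisot number are close to integers [9].

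Section II defines faithfulness. Section III translates Diophantine equations to conditions on fractional parts, and Section IV realises these conditions by fuzzy rules. Section V treats the density, Section VI gives the example, and Section VII concludes.

### A. Preliminaries

For real $x$, $\{x\}$ is the fractional part and $\|x\|$ is the distance to the nearest integer. The coefficient of $z^j$ in $f$ is $[z^j]f$. Density means natural density. A fuzzy set is *normal* if it attains $1$, and *convex* if its upper level sets are intervals. We use four standard facts.

**(F1)** For some integer polynomial $D(m,\bar x)$, the set of $m$ such that $D(m,\bar x)=0$ has an integer solution is $\Sigma^0_1$-complete [8].

**(F2)** The ordered field of reals has effective quantifier elimination [2]. Real algebraic functions over the algebraic numbers have convergent Puiseux expansions with computable algebraic coefficients.

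**(F3)** Let $1,\omega_1,\dots,\omega_k$ be real algebraic numbers, linearly independent over $\mathbb Q$. As $N$ runs through a residue class, $(\{N\omega_i\})_i$ is uniformly distributed in $[0,1]^k$. For some $\gamma_0>0$, any $H$ consecutive terms have discrepancy $O(H^{-\gamma_0})$. This follows from Liouville's inequality and the Erdős–Turán–Koksma inequality [5].

**(F4)** Fix $j\ge2$. Let $\Phi$ be smooth and real, with $|\Phi^{(j)}|\asymp\mu$ on $[0,R]$, where $\mu\to0$ and $\mu R^2\to\infty$. Then $\sum_{0\le m<R}\exp(2\pi \mathrm i\,\Phi(m))=o(R)$. This is van der Corput's estimate [10, Theorems 5.9, 5.11, 5.13].

## II. Multi-step fuzzy inference on a subset of the universum

A *system* $\Sigma$ consists of a finite set $\mathbb A$ of fuzzy sets on $[0,1]$, finitely many fuzzy variables, an initial assignment $e_0$ with values in $\mathbb A$, and finitely many rules

$$\textbf{IF } X_1 \textit{ is } A_1 \textit{ and } \dots \textit{ and } X_n \textit{ is } A_n \textbf{ THEN } X \textit{ is } A\qquad (A_i,A\in\mathbb A).$$

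The members of $\mathbb A$ are continuous and piecewise polynomial, with rational coefficients and breakpoints.

Let $\emptyset\ne V\subseteq[0,1]$. We restrict all fuzzy sets to $V$ and define the derivation $e_0^V,e_1^V,\dots$ as in [4]. The rule above fires with strength

$$c=\min_i\mathit{height}(e^V_\kappa(X_i)\cap A_i)$$

and contributes $\mathit{cut}(c,A)=\min(c,A)$. Then $e^V_{\kappa+1}(X)$ is the union of the contributions to $X$. Here $\mathit{height}$ is the supremum over $V$, $\cap$ and $\cup$ are the pointwise minimum and maximum, and the empty union is $0$. We omit the superscript when $V=[0,1]$.

A *name* is a member $A$ of $\mathbb A$ or a pair $(\kappa,X)$. Its value over $V$ is $A|_V$ or $e^V_\kappa(X)$, respectively. The set $V$ is *faithful* if any two names have equal values over $V$ exactly when they have equal values over $[0,1]$. We put

$$U_N=\{0,1/N,\dots,1\},\qquad F(\Sigma)=\{N\ge1\mid U_N\text{ is faithful}\}.$$

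The reachability, stability and $k$-cycle problems concern equalities between names, so a faithful set preserves their answers.

Let $h^V(A,A')$ be the height of $A\cap A'$ over $V$. The *type* of $u\in V$ is the weak order of the indexed family consisting of $0$, all $h^V(A,A')$, and all $A(u)$. Let $\mathrm{Typ}(V)$ be the set of types of points of $V$. There are finitely many possible types.

**Lemma 1.** *$\mathrm{Typ}(V)$ effectively determines which names are equal over $V$, and whether $V$ is faithful. In particular, membership in $F(\Sigma)$ is decidable.*

*Proof.* We have

$$\mathit{height}\Big(A\cap\bigcup_r \mathit{cut}(c_r,A_r)\Big)=\max_r\min\big(c_r,h^V(A,A_r)\big).$$

By induction, every firing strength is $0$ or some $h^V(A,A')$, and the order of these numbers determines which one. The vector of strengths determines its successor. It is therefore ultimately periodic, with computable preperiod and period.

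Whether two names agree at $u$ now depends only on the type of $u$. By periodicity, comparing $V$ with $[0,1]$ requires checking only finitely many names. Both $\mathrm{Typ}(U_N)$ and $\mathrm{Typ}([0,1])$ are computable by (F2). ∎

**Corollary 2.** *One can compute a finite set $V^*$ of algebraic points such that every $V\supseteq V^*$ is faithful. If the fuzzy sets are piecewise linear, $F(\Sigma)$ contains all multiples of a computable positive integer.*

*Proof.* Put into $V^*$ a maximum point of each $A\cap A'$ and a point of each type in $\mathrm{Typ}([0,1])$. Then $\mathrm{Typ}(V)=\mathrm{Typ}([0,1])$. The points can be found by (F2). In the piecewise linear case they are specified by rational linear conditions, so they can be chosen rational. ∎

## III. Translation of Diophantine equations to fractional parts

We store a solution of a Diophantine equation in the coefficients of a polynomial with one large root. The following form of Lagrange inversion recovers the coefficients from the powers of that root.

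**Lemma 3.** *Let $\psi(z)=z+\sum_{i=1}^d y_iz^{-i}$ with $y_i\in\mathbb Z$. Put $Y=1+\sum|y_i|$, and let $a\ge2Y$ be an integer. The polynomial $z^d(\psi(z)-a)$ has $d$ roots in the open unit disc and one further root $T>1$, with $|T-a|<1$. If $s_j\in\mathbb Z$ is the sum of the $j$-th powers of all its roots, then*

$$\frac{s_j-T^j}{j}=\sum_{m\ge1}\frac{[z^{-j}]\,\psi(z)^m}{m\,a^m}\qquad(j\ge1).\tag{1}$$

*The $m$-th term has absolute value at most $(Y/a)^m$.*

*Proof.* On the unit circle, $|\psi|\le Y<a$. This bounds the terms of (1). By Rouché's theorem it also gives exactly $d$ roots $\zeta$ inside the circle and none on it.

The remaining root $T$ is real, and $a-T=\sum y_iT^{-i}$. Hence $T>a-Y\ge Y$, and then $|a-T|\le Y/T<1$. On the unit circle,

$$1-\psi(z)/a=(T/a)(1-z/T)\prod_\zeta(1-\zeta/z).$$

Expanding the logarithms and comparing the coefficients of $z^{-j}$ gives (1). ∎

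Put $y_i=0$ for $i>d$, and $q_j=2y_{j+1}+\sum_{0<i<j}y_iy_{j-i}$. Then (1) gives

$$\frac{T^j}{j}=\frac{s_j}{j}-\frac{y_j}{a}-\frac{q_j}{2a^2}+O\big((Y/a)^3\big).\tag{2}$$

We also need Newton's identities, in the form

$$1-az+\sum_{i=1}^d y_iz^{i+1}=\exp\Big(-\sum_{j\ge1}s_jz^j/j\Big).\tag{3}$$

They give $s_1=a$ and, for $2\le j\le d+1$,

$$s_j-as_{j-1}+y_1s_{j-2}+\dots+y_{j-2}s_1+jy_{j-1}=0.\tag{4}$$

**Theorem 4.** *From a Diophantine equation $D$ one can compute integers $E\ge12$ and $M_0$, Laurent polynomials $p_1,\dots,p_r\in\mathbb Q[t,t^{-1}]$ with leading term $t^{E-1}$, and exponents $k_1,\dots,k_r\in\{3,7,11\}$ with the following properties, where $t=M^{1/E}$.*

1. *If an integer $M\ge M_0$ satisfies $\|p_l(t)\|\le2t^{-k_l}$ for all $l$, then $D$ has an integer solution.*
2. *If $D$ has an integer solution, then infinitely many positive integers $M$ satisfy $\|p_l(t)\|\le\frac12t^{-k_l}$ for all $l$.*

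*Proof.* **Normal form.** As in Skolem's degree reduction, introduce unknowns for the subterms of $D$. Express products through $2xx'=(x+x')^2-x^2-x'^2$. This turns $D$ into finitely many equations that are linear in $x_1,\dots,x_n,x_1^2,\dots,x_n^2$. Put

$$i_\nu=2^{n+1}+2^\nu,\qquad I=\{i_1,\dots,i_n\},\qquad I'=\{2i+1\mid i\in I\},$$

$$d=2^{n+3}+2,\qquad Q=8\,(d+1)!.$$

Consider the following conditions on integers $y_1,\dots,y_d$.

- **(a)** $Q$ divides $(j+1)y_j$ for all $j$.
- **(b)** $y_j=0$ for $j\le d-2$ outside $I\cup I'$. Moreover, the given equations hold after replacing $x_\nu$ by $(i+1)y_i/Q$ and $x_\nu^2$ by $-2(i+1)^2y_{2i+1}/Q^2$, where $i=i_\nu$.
- **(c)** $q_{2i}=0$ for $i\in I$.

After clearing denominators, (b) is a list of equations $\sum_{j\le d-2}\lambda_jy_j=c$ with integer coefficients.

For $i\in I$, the number $2i$ is outside $I\cup I'$, and its only representation as a sum of two members of $I\cup I'$ is $i+i$. Indeed, $I$ contains no three-term progression, a mixed sum is odd, and two members of $I'$ have too large a sum. Under (b) we therefore have $y_{2i}=0$ and $q_{2i}=2y_{2i+1}+y_i^2$.

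It follows that a solution of (a)–(c) gives a solution of $D$. Conversely, a solution of $D$ gives a solution of (a)–(c): for $i=i_\nu$ put $y_i=Qx_\nu/(i+1)$ and $y_{2i+1}=-y_i^2/2$, and let all other $y_j$ vanish.

**The inequalities.** Form the following pairs $(f,k)$.

| $f(T)$ | $k$ | One pair for each |
|---|---|---|
| $T^j/Q$ | 3 | $1\le j\le d+1$ |
| $c/T+\sum_j\lambda_jT^j/j$ | 7 | equation in (b) |
| $T^{2i}/(2i)$ | 11 | $i\in I$ |

Let $E=12(4d+3)+1$. The pairs $(p_l,k_l)$ are $(t^{E-1},11)$ and all $(t^{E-1}+f(t^4),k)$.

**Proof of 1.** Put $T=t^4$. The hypothesis gives $\|f(T)\|\le4T^{-k/4}$ for every pair in the table. All implied constants and thresholds below are computable from $D$. We choose $M_0$ beyond these thresholds.

For $j\le d+1$ there is $s_j\in Q\mathbb Z$ with $s_j-T^j=O(T^{-3/4})$. Define $a,y_1,\dots,y_d$ by reading (3) modulo $z^{d+2}$. Induction in (4) shows that $jy_{j-1}\in Q\mathbb Z$. So the $y_i$ are integers satisfying (a).

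Modulo $z^{d+2}$, the right side of (3) is

$$(1-Tz)\exp\Big(-\sum_{j\le d+1}(s_j-T^j)z^j/j\Big)=(1-Tz)\Big(1+\sum_{j\le d+1} O(T^{-3/4})z^j\Big).$$

Hence $y_i=O(T^{1/4})$, while $a=T+O(1)$. Lemma 3 applies and gives a large root $T'$. By (3), the first $d+1$ power sums are the chosen $s_j$.

Both $T'^{\,d+1}$ and $T^{d+1}$ equal $s_{d+1}+O(1)$. Thus $T'-T=O(T^{-d})$, and $T'^{\,j}-T^j=O(T^{-3})$ for $j\le d-2$. For these $j$, the number $s_j/j$ is an integer, so (2) gives

$$T^j/j\equiv-\frac{y_j}{a}-\frac{q_j}{2a^2}+O(T^{-9/4})\pmod 1.$$

Here $y_j/a=O(T^{-3/4})$ and $q_j/a^2=O(T^{-3/2})$ both tend to zero.

The second row of the table now yields $(c-\sum\lambda_jy_j)/a=O(T^{-3/2})$. The integer numerator vanishes for large $T$, which proves (b). In particular $y_{2i}=0$ for $i\in I$, so the third row yields $q_{2i}/a^2=O(T^{-9/4})$. For large $T$ this proves (c).

**Proof of 2.** Fix a solution of (a)–(c). All $y_i$ are divisible by $8$. The series $(1+8v)^{1/4}$ has integer coefficients: $\binom{1/4}{m}$ is integral at odd primes, and its denominator divides $4^m m!$, which contains at most $3m$ factors $2$. Therefore

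$$\Big(1+\sum_i y_iz^{-i-1}\Big)^{1/4}=1+\sum_{w\ge2}\sigma_wz^{-w},\qquad\sigma_w\in\mathbb Z.$$

Let $S(z)$ be the truncation of this series at $w=d+1$. Put

$$\Psi(z)=zS(z)^4,\qquad \psi(z)=zS(z^4).$$

Both have the form required in Lemma 3, and $\psi(z)^4=\Psi(z^4)$. The coefficients of $z^{-1},\dots,z^{-d}$ in $\Psi$ are $y_1,\dots,y_d$.

Let $b\to\infty$ through multiples of $Q$, and let $\tau$ be the large root of $\psi=b$. Then $T=\tau^4$ is the large root of $\Psi=b^4$. By (a) and (4), the power sums $s_1,\dots,s_{d+1}$ for $\Psi$ are divisible by $Q$. The coefficients of $\Psi$ are fixed, so (2), (b) and (c) give

$$\|f(\tau^4)\|=O(\tau^{-k-1})$$

for every pair in the table.

All exponents in $\psi$ are at least $-(4d+3)$. Hence, for $j\in\{E-1,E\}$, the terms with $m<12$ in (1) vanish, and $\|\tau^j\|=O(\tau^{-12})$. Let $M$ be the integer nearest to $\tau^E$. Then $t=\tau+O(\tau^{-E-11})$, so $p_l(t)-p_l(\tau)=O(\tau^{-13})$. Altogether $\|p_l(t)\|=O(t^{-k_l-1})$, which proves the assertion. ∎

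## IV. Undecidability of the existence of a faithful split

### A. Gauges

Fix the data of Theorem 4. Throughout this section, $N=2t^E+1$. For odd $N$, the least value of $(2u-1)^2$ on $U_N$ is $N^{-2}$. We construct polynomials that attain this value at a prescribed position relative to the split.

**Lemma 5.** *Let $g\in\mathbb Q[t,t^{-1}]$ have leading term $t^{E-1}$. One can compute $\alpha\in\mathbb Q[u]$ of degree $4E+1$, strictly increasing on $[0,1]$, with $\alpha(0)=0$ and $\alpha(1)$ as large as desired, such that*

$$N\alpha^{-1}(\gamma)=g(t)+O(t^{-12})\qquad\text{for }N^{-2}\le\gamma\le N^{-2}+N^{-4}$$

*as the real number $t$ tends to infinity. The implied constant and the threshold are computable.*

*Proof.* Put $z=1/t$. The rational function $u=g(t)/N=z/2+O(z^2)$ has an analytic inverse near $0$. Hence

$$N^{-2}=\frac{z^{2E}}{(2+z^E)^2}=G(u),\qquad G(u)=2^{2E-2}u^{2E}(1+O(u)),$$

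where $G$ has computable rational Taylor coefficients.

Let $\alpha$ be the Taylor polynomial of $G$ of order $4E$, plus $Ku^{4E+1}$. The Taylor polynomial has positive derivative on some $(0,u_0]$. For every sufficiently large rational $K$, we thus have $\alpha'>0$ on $(0,1]$.

Both $\alpha(g(t)/N)$ and $\gamma$ equal $N^{-2}(1+O(t^{-2E}))$. Since $u\alpha'(u)/\alpha(u)\to2E$ as $u\to0$, it follows that

$$\alpha^{-1}(\gamma)=\frac{g(t)}N\big(1+O(t^{-2E})\big).$$

This gives the estimate. The constants can be found by (F2). ∎

We call $\alpha$ a *gauge* for $g$.

### B. The reduction

**Theorem 6.** *From a Diophantine equation $D$ one can compute a system $\Sigma_D$ with $e_1=e_2$, whose rules have one antecedent each and whose fuzzy sets are normal, convex, and given by rational polynomials, such that the following are equivalent:*

1. *$D$ has an integer solution;*
2. *$F(\Sigma_D)$ is infinite;*
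3. *$F(\Sigma_D)$ is non-empty;*
4. *$e_1^{U_N}=e_2^{U_N}$ for some $N$.*

*Proof.* **The fuzzy sets.** For every $l$, form the two pairs

$$\big(p_l-\tfrac23,\ p_l-t^{-k_l}\big),\qquad \big(p_l+t^{-k_l},\ p_l+\tfrac23\big).$$

List them as $(g_j^-,g_j^+)$, $1\le j\le 2r$. Choose a gauge $\beta_j$ for $g_j^-$, and then a gauge $\alpha_j$ for $g_j^+$ with $\alpha_j(1)>\beta_j(1)$. Since $g_j^+-g_j^-\to2/3$, Lemma 5 shows that $\alpha_j(u)<\beta_j(u)$ for small $u>0$. Define the open intervals

$$J_j=\big(N\beta_j^{-1}(N^{-2}),\ N\alpha_j^{-1}(N^{-2}+N^{-4})\big).$$

Their endpoints are $g_j^-(t)+O(t^{-12})$ and $g_j^+(t)+O(t^{-12})$. We can therefore compute $N_0\ge2M_0+1$ such that the following hold for $N\ge N_0$.

- **(J1)** If $Nu\in J_j$, then $\alpha_j(u)<\beta_j(u)$.
- **(J2)** If no $J_j$ contains an integer, then $\|p_l(t)\|\le2t^{-k_l}$ for all $l$.
- **(J3)** If $\|p_l(t)\|\le\frac12t^{-k_l}$ for all $l$, then no $J_j$ contains an integer.

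Choose a rational $\varepsilon>0$ so small that the following polynomials map $[0,1]$ into itself:

$$A_j=1-\varepsilon\alpha_j,\qquad C_j=1-\varepsilon\beta_j\qquad(1\le j\le 2r),$$

$$P_0=1-\varepsilon N_0^6(2u^2-1)^4,\qquad P_2=1-\varepsilon(2u-1)^2,\qquad P_1=P_2-\varepsilon(2u-1)^4.$$

Add $A_0=1-u$, $C_0=u$, and the constant fuzzy set $\mathbf 1$. All these fuzzy sets are normal and convex.

**The rules.** The variables are $Z,X,X',X_0,\dots,X_{2r}$. Each row below stands for one rule for each listed conclusion.

| IF | THEN |
|---|---|
| $Z$ is $\mathbf 1$ | $Z$ is $\mathbf 1$; $X$ is $P_2$; $X'$ is $P_2$; $X_j$ is $C_j$ $(0\le j\le2r)$ |
| $X$ is $\mathbf 1$ | $X_j$ is $A_j$ $(1\le j\le2r)$ |
| $X'$ is $\mathbf 1$ | $X_0$ is $A_0$ |
| $Z$ is $P_0$ | $X_0$ is $A_0$ |

Put $e_0(X)=P_1$ and $e_0(X')=P_0$. All other variables start at $\mathbf 1$.

Let $c_i$ be the height of $P_i$ over $V$. For $\kappa\ge1$, the variables $Z,X,X'$ have the values $\mathbf 1,P_2,P_2$. For $j\ge1$ and $\kappa\ge2$,

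$$\begin{aligned}
e_1^V(X_j)&=\mathit{cut}(c_1,A_j)\cup C_j,& e_\kappa^V(X_j)&=\mathit{cut}(c_2,A_j)\cup C_j,\\
e_1^V(X_0)&=\mathit{cut}(c_0,A_0)\cup C_0,& e_\kappa^V(X_0)&=\mathit{cut}(\max(c_0,c_2),A_0)\cup C_0.
\end{aligned}\tag{5}$$

Over $[0,1]$ all $c_i$ equal $1$, so $e_1=e_2$.

**Inference on a split.** Let $V=U_N$. Evaluation at $u=0$ shows that the two values of $X_0$ in (5) agree exactly when $c_2\le c_0$. On $U_N$ we have $|2u^2-1|\ge N^{-2}$, and some point has $|2u^2-1|=O(N^{-1})$. Hence

$$\varepsilon N_0^6N^{-8}\le1-c_0=O(N^{-4}).$$

Also, $1-c_2$ is $0$ for even $N$ and $\varepsilon N^{-2}$ for odd $N$. Consequently:

$$c_2\le c_0\text{ forces }N\text{ to be odd and }N\ge N_0,\text{ and it holds for all large odd }N.\tag{6}$$

Let $N\ge N_0$ be odd. Then $c_1=1-\varepsilon(N^{-2}+N^{-4})<c_2$. For $j\ge1$, the two values of $X_j$ in (5) differ at $u$ exactly when

$$A_j(u)>c_1,\qquad C_j(u)<c_2,\qquad A_j(u)>C_j(u).$$

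The first two conditions say that $Nu\in J_j$, and by (J1) they imply the third. We have proved that

$$e_1^{U_N}=e_2^{U_N}\iff c_2\le c_0\text{ and no }J_j\text{ contains an integer}.\tag{7}$$

**The equivalences.** The implications $2\Rightarrow3\Rightarrow4$ are immediate. The implication $4\Rightarrow1$ follows from (6), (7), (J2) and Theorem 4 with $M=(N-1)/2$.

Assume 1. By Theorem 4, (J3), (6) and (7), we have $e_1^{U_N}=e_2^{U_N}$ for infinitely many $N$. We show that all sufficiently large such $N$ are faithful. By (5), only names with $\kappa\le2$ matter.

As $N\to\infty$, each $c_i$ tends to $1$. The values over $U_N$ are thus uniformly close to the restrictions of the values over $[0,1]$. By continuity, names that differ over $[0,1]$ also differ over $U_N$ for large $N$.

It remains to see that equalities are preserved. Every name other than $(\kappa,X_j)$ with $\kappa\ge1$ denotes the restriction of one fixed polynomial over every $V$. The remaining names denote $A_j\cup C_j$ over $[0,1]$. This function equals $A_j$ near $0$ and $C_j\ne A_j$ near $1$. So it is not a polynomial, and it determines the pair $(A_j,C_j)$.

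The pair for $j=0$ differs from all the others by degree. Equal pairs therefore give equal values over $U_N$ at each step, by (5). These values do not depend on $\kappa\ge1$, since $e_1^{U_N}=e_2^{U_N}$. This proves 2. ∎

**Corollary 7.** *The problem whether $F(\Sigma)\ne\emptyset$ is $\Sigma^0_1$-complete. No computable function of $\Sigma$ bounds $\min F(\Sigma)$ whenever this minimum exists. Both statements hold for the systems of Theorem 6 with the number of rules and the degrees bounded by an absolute constant.*

*Proof.* The problem is in $\Sigma^0_1$ by Lemma 1. Apply Theorem 6 to the equations in (F1), treating $m$ as an unknown fixed by one linear equation. Then $E$ and $r$ do not depend on $m$, which gives hardness with the stated bounds. A computable bound on $\min F(\Sigma)$ would decide the problem by Lemma 1. ∎

### C. Reachability on the square

The definition of a derivation applies equally to the universum $[0,1]^2$ and its grids $U_N^2$.

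**Theorem 8.** *For systems on $[0,1]^2$ with one variable, one rule, and fuzzy sets that are minima of finitely many rational polynomials, it is undecidable whether some grid $U_N^2$ gives the correct answer to a given reachability problem.*

*Proof.* Take gauges $\alpha_l$ for $p_l+t^{-k_l}$ and $\beta_l$ for $p_l-t^{-k_l}$. Choose $N_0\ge2M_0+1$ such that their errors in Lemma 5 are at most $\frac12t^{-11}$ for $N\ge N_0$. Regard $P_0$ and $P_2$ as functions of the first coordinate $u$. With $x=(2u-1)^2$ and $\varepsilon$ small enough, put

$$G_l(u,u')=1-\varepsilon\big(x+\max\{0,\ \alpha_l(u')-x,\ x-\beta_l(u')\}\big).$$

Let $e_0(X)=\mathbf 1$, and take the rule

$$\textbf{IF } X \textit{ is } P_0 \textit{ and } X \textit{ is } G_1 \textit{ and }\dots\textit{ and } X \textit{ is } G_r\textbf{ THEN } X\textit{ is }P_2.$$

Since $P_0$ is normal and $G_l(\frac12,0)=1$, the value $P_2$ is reached on the square.

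On $U_N^2$, the first firing strength is the least of the heights of $P_0,G_1,\dots,G_r$, and no later strength is larger. So $P_2$ is reached exactly when all these heights are at least $c_2$. For $P_0$, this condition is described by (6).

For odd $N$ we have $x\ge N^{-2}$ on the grid, with equality attained. Hence the height of $G_l$ is at least $c_2$ exactly when $\alpha_l(u')\le N^{-2}\le\beta_l(u')$ for some $u'\in U_N$. For $N\ge N_0$, this implies $\|p_l(t)\|\le2t^{-k_l}$ and follows from $\|p_l(t)\|\le\frac12t^{-k_l}$. By Theorem 4, some grid reaches $P_2$ if and only if $D$ is solvable. ∎

## V. The density of faithful splits

We return to the interval. The first step is an application of van der Corput's method.

**Lemma 9.** *Let $\omega$ be as in (F3), put $\xi_N=(\{N\omega_i\})_i$, and let $\Omega\subseteq(0,1)^k$ be open and convex. Let*

$$\varphi(N,\xi)=\sum_{i=1}^n c_i(\xi)N^{\rho_i},\qquad 1>\rho_1>\dots>\rho_n>0,$$

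*where the $c_i$ are real analytic on $\Omega$ and $c_1\not\equiv0$. For every continuous $f$ with compact support in $\Omega$, and with $N$ restricted to any residue class modulo $L$,*

$$\sum_{N\le H}f(\xi_N)\exp\big(2\pi\mathrm i\,\varphi(N,\xi_N)\big)=o(H).$$

*Proof.* The zero set of $c_1$ is closed in $\Omega$ and has measure zero. By (F3) and approximation, we may assume that $c_1$ does not vanish on a compact neighbourhood $K\subset\Omega$ of the support of $f$. It suffices to treat $H<N\le2H$.

Fix $0<\gamma<\min(\rho_1,\gamma_0/k)$. By (F3), for large $H$ there is a multiple $q$ of $L$ with

$$q\asymp H^{1-\gamma/4},\qquad q\omega\equiv\delta\pmod{\mathbb Z^k},\qquad|\delta|=O(q^{-\gamma})=O(H^{-3\gamma/4}).$$

Put $R=\lfloor H^{\gamma/5}\rfloor$. Since $qR=o(H)$, all but $o(H)$ terms can be grouped into disjoint progressions $N+mq$, $0\le m<R$.

Consider a progression containing a non-zero term. As $R|\delta|\to0$, the points $\xi_{N+mq}=\xi_N+m\delta$ and the segment through them lie in $K$, and $f$ varies on them by $o(1)$. Put $\Phi(m)=\varphi(N+mq,\xi_N+m\delta)$. Since $|\delta|=o(q/H)$, the dominant term of $\Phi^{(j)}$ comes from differentiating only $(N+mq)^{\rho_1}$. Thus, for fixed $j$,

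$$|\Phi^{(j)}(m)|\asymp H^{\rho_1-j\gamma/4}=:\mu.$$

Take the least $j$ for which the exponent is negative. Then $j\ge2$, $\mu\to0$, and $\mu R^2\gg H^{2\gamma/5-\gamma/4}\to\infty$. By (F4), each progression contributes $o(R)$, uniformly. ∎

**Theorem 10.** *Let $\Sigma$ be a system as in Section II. Then $F(\Sigma)$ has a density, which is an algebraic number computable from $\Sigma$. The same holds for the set of $N$ for which $U_N$ correctly answers a given reachability, stability or $k$-cycle problem.*

*Proof.* By Lemma 1 and its proof, it suffices to treat the set of $N$ for which $\mathrm{Typ}(U_N)$ has a prescribed value.

**Nodes.** Choose a finite set $\Theta\subset[0,1]$ of algebraic numbers, containing $0$ and $1$, that divides the interval into closed *pieces* as follows. On each piece, every $A\in\mathbb A$ is a constant or strictly monotone polynomial. Every difference $A-A'$ has constant sign in the interior of each piece.

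Call the points

$$\theta-\{N\theta\}/N,\qquad\theta+\{-N\theta\}/N\qquad(\theta\in\Theta)$$

*marked*. They are the points of $U_N$ next to $\theta$. Call the values $A(v)$ at marked points $v$ the *levels*. Since $A\cap A'$ is monotone on each piece, $h^{U_N}(A,A')$ is its maximum over the marked points, and is thus a level.

A *node* is a point of $\Theta$, or a point at which some $A$ attains a level within a piece where $A$ is strictly monotone. A *gap* is an open interval between consecutive nodes. All points of $U_N$ in one gap have the same type. So $\mathrm{Typ}(U_N)$ is determined by:

- **(A)** the order of $0$, the levels and the values $A(\theta)$, together with the order of the nodes;
- **(B)** which nodes and gaps meet $U_N$.

**Cells.** Enlarge $\Theta$ to a finite set $\Theta'$ by adding the solutions $w$ of $A'(w)=A(\theta)$, $\theta\in\Theta$, on pieces where $A'$ is strictly monotone. Choose $L$ and $\omega_1,\dots,\omega_k$ as in (F3), with $k\ge1$, such that

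$$\Theta'\subset L^{-1}\mathbb Z+\mathbb Z\omega_1+\dots+\mathbb Z\omega_k.$$

Fix the residue of $N$ modulo $L$. Finitely many hyperplanes divide $(0,1)^k$ into open convex *cells*, on each of which every $\{\pm N\theta\}$, $\theta\in\Theta'$, is a rational affine function of $\xi=\xi_N$. Call these functions *offsets*. Each offset is positive on the cell or identically zero.

A property of $N$ is *settled* on a cell if it has one fixed truth value whenever $\xi_N$ lies in a compact subset of the cell and $N$ is large in terms of that subset.

**Signs.** Let $\varepsilon,\varepsilon'$ be offsets, and let $\ell$ be an affine function with algebraic coefficients. Let $G(z)=\sum_{i\ge0}g_iz^{i/n}$ and $\tilde G(z)=\sum_{i\ge0}\tilde g_iz^{i/n}$ be algebraic functions as in (F2). We claim that the sign of

$$G(\varepsilon/N)-\tilde G(\varepsilon'/N)+\ell/N\tag{8}$$

is settled after dividing the cell by at most one computable hyperplane with algebraic coefficients.

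By (F2) we can decide whether (8) vanishes identically for large real $N$. Otherwise take the least $i$ for which the coefficient of $N^{-i/n}$ is not identically zero. For $i=0$ or $i=n$, this coefficient is affine. For other $i$, it has the sign of the affine function

$$\operatorname{sgn}(g_i)|g_i|^{n/i}\varepsilon-\operatorname{sgn}(\tilde g_i)|\tilde g_i|^{n/i}\varepsilon'.$$

On compact sets avoiding its zeros, this coefficient determines the sign of (8) for large $N$. This proves the claim.

Every level has the form $G(\varepsilon/N)$. By subdividing, we settle the order of $0$, the levels and the values $A(\theta)$, and hence which nodes exist. Every node then also has the form $w=G(\varepsilon/N)$, with $\theta_w=G(0)\in\Theta'$. Here $G$ is taken constant if $\varepsilon\equiv0$. A further subdivision settles all of (A).

**Points of the split.** Using a common denominator $n$ in the Puiseux series, write

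$$Nw=\lfloor N\theta_w\rfloor+\varphi_w(N,\xi)+\ell_w(\xi)+o(1),\tag{9}$$

where

$$\varphi_w=\sum_{0<i<n}g_i\varepsilon^{i/n}N^{1-i/n},\qquad\ell_w=\{N\theta_w\}+g_n\varepsilon.$$

The function $\ell_w$ is affine in $\xi$, with algebraic coefficients.

If $\varphi_w\equiv0$, then $Nw-\lfloor N\theta_w\rfloor$ is bounded. Its comparison with each of finitely many integers is the sign of an expression (8). We settle all these comparisons.

Consider a gap $(w,w')$. If $\theta_w\ne\theta_{w'}$ or $\varphi_w\not\equiv\varphi_{w'}$, the leading term that settled the sign of $w'-w$ shows that $N(w'-w)\to\infty$. The gap then meets $U_N$. If $\theta_w=\theta_{w'}$ and $\varphi_w\equiv\varphi_{w'}\equiv0$, the preceding comparisons settle whether it meets $U_N$. What remains of (B) concerns nodes with $\varphi_w\not\equiv0$, and gaps whose ends have the same $\theta_w$ and the same $\varphi_w\not\equiv0$.

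Choose a basis $\chi_1,\dots,\chi_m$ of the free abelian group generated by the functions $\varphi_w$ on the cell. Write $\varphi_w=\sum_j b_{wj}\chi_j$ with $b_{wj}\in\mathbb Z$. This is effective. The real linear relations among the $\varphi_w$ form a subspace computable by (F2), and its integer points are found by linear algebra over a number field.

Put $\eta_N=(\{\chi_j(N,\xi_N)\})_j$. Lemma 9 applies to every non-zero integer combination of the $\chi_j$. By (F3) and Weyl's criterion, the points $(\xi_N,\eta_N)$ with $\xi_N$ in the cell are uniformly distributed in its product with $[0,1]^m$.

Remove from this product the finitely many hyperplanes on which $\sum_jb_{wj}\eta_j+\ell_w(\xi)$ is an integer for some node with $\varphi_w\not\equiv0$. By (9), the remaining data in (B) are constant for large $N$ on compact subsets of each resulting polytope. Their values are computable.

Summing over cells and residues, the required density is $1/L$ times a finite sum of volumes of polytopes with computable algebraic vertices. Such volumes are computable algebraic numbers. ∎

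## VI. An example

Let $A(u)=4u^2(1-u^2)=1-(2u^2-1)^2$. Consider $e_0(X)=A$ and the single rule

$$\textbf{IF } X\textit{ is }A\textbf{ THEN }X\textit{ is }A'.$$

Since $A(1/\sqrt2)=1$, the value $A'$ is reached in one step on $[0,1]$. On $U_N$, the first firing strength is

$$c=\max_{U_N}A=1-(8+o(1))\frac{\|N/\sqrt2\|^2}{N^2}<1,$$

and no later strength is larger.

First take $A'(u)=1-u$. Every value of $X$ on $U_N$ is less than $1$ at $u=0$. So $A'$ is reached on no split, although all sufficiently fine splits contain the witness points required in [4].

Now take $A'(u)=4u(1-u)$. Its height on $U_N$ is $1$ for even $N$ and $1-N^{-2}$ for odd $N$. For large $N$, it is therefore reached exactly when $N$ is odd and

$$\|N/\sqrt2\|\le\frac{1+o(1)}{2\sqrt2}.$$

By (F3), the splits giving the correct answer have the irrational density $\sqrt2/4$.

## VII. Conclusions

For continuous piecewise polynomial fuzzy sets with rational data, a faithful finite universum can always be computed (Corollary 2). If its points must be equally spaced, existence becomes undecidable and the number of points has no computable bound. The proportion of faithful splits nevertheless remains a computable algebraic number. For exact reasoning, the finite set of Corollary 2 is therefore the appropriate replacement for the interval.

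Two questions are left open. On the interval, our undecidability result concerns faithfulness and the equality $e_1=e_2$. We do not know whether one can decide if some split answers a single reachability, stability or $k$-cycle problem correctly when the number of steps is unbounded. Also, the degree in Corollary 7 is a large constant. Degree one always admits a faithful split, but we do not know whether existence is decidable for quadratic or cubic splines.

## References

[1] B. Adamczewski and J. Konieczny, "Bracket words: a generalisation of Sturmian words arising from generalised polynomials," arXiv:2203.10814.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] D. Guller, "On multi-step fuzzy inference in Gödel logic," arXiv:2312.00320, 2023.

[4] D. Guller, "Hyperresolution for multi-step fuzzy inference in Gödel logic," arXiv:2312.05750, 2023.

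[5] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[6] A. Leibman, "A canonical form and the distribution of values of generalized polynomials," *Israel J. Math.*, vol. 188, pp. 131–176, 2012.

[7] E. H. Mamdani and S. Assilian, "An experiment in linguistic synthesis with a fuzzy logic controller," *Int. J. Man-Machine Studies*, vol. 7, pp. 1–13, 1975.

[8] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[9] R. Salem, *Algebraic Numbers and Fourier Analysis*. Heath, 1963.

[10] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.
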